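# A short analysis of target-following over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** C. B. Chua carried the target-following method of linear programming over to symmetric cone programs with strictly feasible primal and dual. We give short proofs of his three main results, for the same target map and the same algorithm. The target map is a bijection. Full Newton steps track any sufficiently fine sequence of diagonal targets with nonincreasing entries. From any strictly feasible pair, a given point of the central path is approximated to fixed accuracy in $O(\sqrt r)$ steps times an explicit logarithmic factor, where $r$ is the rank. An exact identity replaces the perturbation theory of the Cholesky factorization, and it improves the constant of quadratic convergence.

*Mathematics Subject Classification.* 90C25; 90C51.

*Key words and phrases.* Symmetric cone; weighted analytic center; target map; Cholesky search direction.

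## 1. Introduction

Our subject is primal-dual interior-point methods that start far from the central path. In linear programming, a strictly feasible pair $(x,s)$ is determined by the products $x_is_i$, and these can take arbitrary positive values. One can therefore steer the iterates by prescribing the products. This is the target-following method of S. Mizuno [9] and of B. Jansen, C. Roos, T. Terlaky and J.-P. Vial [8].

C. B. Chua used Cholesky factors to extend the method to semidefinite programming [1, 2] and then to symmetric cones [4]. The main results of [4] are the bijectivity of the target map for simple algebras (Theorem 6), the convergence of the algorithm for ordered diagonal targets (Theorem 7), and the resulting iteration bound for finding analytic centers (Theorem 9). In a later report [5], he describes weighted barriers as sums over chains of faces and analyzes a target-following algorithm by means of triangular automorphisms.

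We reprove the three results as Theorems 3, 4 and 5 below. We assume strict primal and dual feasibility, as [4] does, and allow any symmetric cone. Only classical structure theory is quoted. There are three simplifications.

1. The Newton analysis in [4] uses an enlarged linear system, a Lipschitz bound for Cholesky factors, and a seven-term error estimate. The last two come from [3]. Here the error has two terms, and Lemma 1 reduces the main one to $(1+h)(1-h)=1-h^2$. We never differentiate a Cholesky factor or estimate its variation.
2. Bijectivity is obtained in [4] from a Hessian computation in a T-algebra and a study of factorizations and stabilizers of automorphisms. Here it follows from the convexity of $-\log\det$ and the fact that an automorphism of a cone permutes its faces.
3. The target sequence in [4] rests on three lemmas of [2]. Here it is sampled from one explicit curve, with no loss in the constants.

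Several ingredients are borrowed. Defining weighted centers by minimizing a Cholesky barrier is due to [1], and the viewpoint of chains of faces is that of [5]. The splitting of a target into leading blocks, parts (a), (b) and (d) of Lemma 2, and the induction in Theorem 4 are in substance in [4]; we include their proofs. The use of $1-h^2$ to prove quadratic convergence is familiar from C. Roos and J.-P. Vial [11]. Our detailed comparison is with [4]. Our account of [2, 3, 5] rests on abstracts and on what [4] quotes, so we claim no priority over those reports for individual steps.

Section 2 collects the algebra. Section 3 treats weighted centers and the Newton step, Section 4 the target map and the algorithm, and Section 5 the iteration bound.

## 2. Algebraic descriptions of symmetric cones

### 2.1. Jordan algebras

Let $\mathfrak J$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and open symmetric cone $\mathcal K$. Eigenvalues are ordered as $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. We write $Q_x$ for the quadratic representation and $\operatorname{Aut}_0(\mathcal K)$ for the identity component of the linear automorphism group of $\mathcal K$. Linear maps carry the operator norm.

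We use the following standard facts. All but (J3) can be found in [6, Chapters I–IV]. For (J3), see [7, Theorem 3.1].

**(J1)** The map $Q_x$ is self-adjoint, and its eigenvalues have the form $\lambda_i(x)\lambda_j(x)$. Also $Q_xe=x^2$ and $Q_{Q_xy}=Q_xQ_yQ_x$. The group $\operatorname{Aut}_0(\mathcal K)$ contains $Q_s$ for $s\in\mathcal K$, is closed under adjoints, and its elements satisfy $Q_{Gx}=GQ_xG^*$. In particular,
$$G^*G=Q_{G^*e}\qquad(G\in\operatorname{Aut}_0(\mathcal K)).\tag{2.1}$$

**(J2)** For an idempotent $c\neq0$, the map $Q_c$ is the orthogonal projection onto the subalgebra $\mathfrak J_c=\{x:c\circ x=x\}$. This subalgebra has unit $c$ and rank $\operatorname{tr}c$, and $Q_c$ maps $\mathcal K$ onto its open cone $\mathcal K_c$. We write $s_c=Q_cs$, and take the inverse and determinant of $s_c$ in $\mathfrak J_c$. On $\mathcal K_c$, the function $-\log\det y$ is strictly convex with gradient $-y^{-1}$.

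**(J3)** The map $c\mapsto\operatorname{cl}\mathcal K_c$ is a bijection from the nonzero idempotents onto the nonzero faces of $\operatorname{cl}\mathcal K$. Inclusion of faces corresponds to the order $c\le c'$ defined by $c\circ c'=c$.

**(J4)** The elements of $\mathcal K$ are exactly the sums
$$w=\sum_{j=1}^p\pi_jc_j,\qquad \pi_j>0,\quad 0<c_1<\dots<c_p=e\ \text{ idempotents},\tag{2.2}$$
and the representation is unique. This is the spectral theorem: the distinct eigenvalues of $w$ are $\pi_j+\dots+\pi_p$, with spectral idempotents $c_j-c_{j-1}$, where $c_0=0$.

**(J5)** Automorphisms of $\mathfrak J$ are orthogonal. If $\mathfrak J$ is simple, they act transitively on ordered Jordan frames.

### 2.2. T-algebras

Matrix coordinates are needed to state Chua's algorithm. Fix an ordered Jordan frame $e_1,\dots,e_r$. By the classification [6, Chapter V] and (J5), we may regard the elements of $\mathfrak J$ as Hermitian $r\times r$ matrices, with the $e_i$ as diagonal matrix units.

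Diagonal entries are real. An off-diagonal $(i,j)$ entry is zero if $e_i$ and $e_j$ lie in different simple ideals. Otherwise it ranges over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, or over a Euclidean space if the ideal has rank two. Matrices of this shape, Hermitian or not, are multiplied by the usual rule, taking real parts on the diagonal (scalar products in rank two). This is the T-algebra of $\mathcal K$.

The Frobenius norm extends the norm of $\mathfrak J$. Since $|(ab)_{ij}|\le\sum_k|a_{ik}||b_{kj}|$, the Cauchy–Schwarz inequality gives $\|ab\|\le\|a\|\|b\|$.

Write $a_H=a+a^*$. For $x\in\mathfrak J$, let $x^\triangle$ be the upper triangular matrix with $(x^\triangle)_H=x$. Let $[x]_\ell$ be the leading $\ell\times\ell$ block of $x$, padded with zeros, and let $\mathfrak J_\ell$ be the space of such blocks. Thus $\mathfrak J_\ell=\mathfrak J_c$ and $[x]_\ell=x_c$ for $c=[e]_\ell$. Call a linear map *triangular* if it maps every $\mathfrak J_\ell$ into itself. Products and inverses of triangular maps are triangular.

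We quote the Cholesky factorization from È. Vinberg [13, Chapter III]; see also [6, Section VI.3]. Each $s\in\mathcal K$ equals $t^*t$ for a unique upper triangular $t$ with positive diagonal, and the map $G_s:x\mapsto((tx^\triangle)t^*)_H$ satisfies
$$G_s\in\operatorname{Aut}_0(\mathcal K),\qquad G_s^*e=s.\tag{2.3}$$
For real matrices, $G_sx=txt^*$. In [4] this map is denoted by $\mathcal Q_{\mathbf l_{\mathbf s}^*}$.

For $h\in\mathfrak J$, define $B_h:x\mapsto(h^\triangle x)_H$. Left multiplication by an upper triangular matrix preserves support in a leading block, and so does right multiplication by a lower triangular one. Hence $G_s$ and $B_h$ are triangular. Moreover,
$$B_h[e]_\ell=[h]_\ell,\qquad \|B_h\|\le2\|h^\triangle\|\le\sqrt2\,\|h\|.\tag{2.4}$$
We will need nothing further about T-algebras.

### 2.3. An identity for automorphisms

**Lemma 1.** *Let $c\ne0$ be an idempotent, let $G\in\operatorname{Aut}_0(\mathcal K)$ map $\mathfrak J_c$ into itself, and put $s=G^*e$. If $y\in\mathfrak J_c$ and $s_c$ are diagonal in a common Jordan frame of $\mathfrak J_c$, then*
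$$\|Gy-c\|=\|s_c\circ y-c\|.$$
*In particular, $Gs_c^{-1}=c$.*

*Proof.* Let $y_i$ and $s_i$ be the coefficients of $y$ and $s_c$ in the common frame. By (2.1) and $Q_cQ_sQ_c=Q_{s_c}$,
$$\|Gy\|^2=\langle y,Q_sy\rangle=\langle y,Q_{s_c}y\rangle=\sum_i s_i^2y_i^2.$$
Since $Gy\in\mathfrak J_c$, we have $\langle Gy,c\rangle=\langle Gy,e\rangle=\langle y,s\rangle=\sum_i s_iy_i$. Hence $\|Gy-c\|^2=\sum_i(s_iy_i-1)^2$. ∎

## 3. Weighted analytic centers

Consider a primal-dual pair of linear optimization problems over $\operatorname{cl}\mathcal K$ with a strictly feasible pair $(\widehat x,\widehat s)$. If $L$ is the null space of the primal equality constraints, the strictly feasible regions are
$$\mathcal F_p^\circ=(\widehat x+L)\cap\mathcal K,\qquad\mathcal F_d^\circ=(\widehat s+L^\perp)\cap\mathcal K.$$
For $s\in\mathcal K$ and $w$ as in (2.2), define
$$\Phi_s(w)=\sum_{j=1}^p\pi_j\,s_{c_j}^{-1}.$$
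This lies in $\mathcal K$, because all terms lie in $\operatorname{cl}\mathcal K$ and the last is $\pi_ps^{-1}$. A pair $(x,s)\in\mathcal F_p^\circ\times\mathcal F_d^\circ$ is a *weighted analytic center* for $w$ if $x=\Phi_s(w)$.

This agrees with the definition in [4]. Let $\mathfrak D$ be the set of elements $d=\sum d_ie_i$ with $d_1\ge\dots\ge d_r>0$. For such $d$ we write
$$d=\sum_{\ell=1}^r\pi_\ell[e]_\ell,\qquad\pi_\ell=d_\ell-d_{\ell+1}\ge0,\quad d_{r+1}=0,\tag{3.1}$$
which is (2.2) once the zero terms are dropped. Lemma 1 gives $G_s\Phi_s(d)=d$. Also $\Phi_{As}(Aw)=A\Phi_s(w)$ for every $A\in\operatorname{Aut}(\mathfrak J)$, since $\Phi$ is defined in terms of the Jordan product. Therefore
$$G_{As}Ax=d\iff x=\Phi_s(A^*d)\qquad(d\in\mathfrak D,\ A\in\operatorname{Aut}(\mathfrak J)).\tag{3.2}$$
The equation on the left is Chua's centering equation.

**Theorem 1.** *Every $w\in\mathcal K$ has exactly one weighted analytic center.*

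*Proof.* The function
$$f(s)=\langle\widehat x,s\rangle-\sum_{j=1}^p\pi_j\log\det s_{c_j}$$
is strictly convex on $\mathcal K$, because $c_p=e$. Its gradient is $\widehat x-\Phi_s(w)$. Thus $s\in\mathcal F_d^\circ$ minimizes $f$ on $\mathcal F_d^\circ$ if and only if $\Phi_s(w)\in\widehat x+L$, that is, $\Phi_s(w)\in\mathcal F_p^\circ$. It remains to show that a minimizer exists.

Every eigenvalue of every $s_{c_j}$ is at most $\tau=\operatorname{tr}s$, so
$$f(s)\ge\bigl(\lambda_r(\widehat x)\,\tau-\operatorname{tr}(w)\log\tau\bigr)+\pi_p\log\frac{\tau}{\lambda_r(s)}.$$
The last term is nonnegative. On a sublevel set of $f$, therefore, $\tau$ stays in a compact subinterval of $(0,\infty)$, and then $\lambda_r(s)$ is bounded away from zero. So the sublevel sets of $f$ in $\mathcal F_d^\circ$ are compact. ∎

### 3.1. Newton's method for weighted centers

Fix $d\in\mathfrak D$, with $\pi_\ell$ as in (3.1). The proximity measure of [4] is $\|G_sx-d\|_d$, where
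$$\|z\|_d^2=\frac1{d_r}\sum_{i,j=1}^r\frac{|z_{ij}|^2}{d_{i\vee j}},\qquad i\vee j=\max\{i,j\}.$$
Put $Dy=\sum_\ell\pi_\ell[y]_\ell$. The map $D$ multiplies the $(i,j)$ entry by $d_{i\vee j}$, so
$$De=d,\qquad\|z\|_d^2=\langle z,D^{-1}z\rangle/d_r.$$

**Lemma 2.** *Let $y,z,v\in\mathfrak J$ and $y_\ell\in\mathfrak J_\ell$ for $1\le\ell\le r$. Then:*

(a) $\bigl\|\sum_\ell\pi_\ell y_\ell\bigr\|_d^2\le d_r^{-1}\sum_\ell\pi_\ell\|y_\ell\|^2$;

(b) $\|Dy\|_d^2=d_r^{-1}\sum_\ell\pi_\ell\|[y]_\ell\|^2\ge\|y\|^2$;

(c) $\|Mz\|_d\le\|M\|\,\|z\|_d$ *for every triangular map $M$;*

(d) *if $\|v-d\|_d<1$, then $v\in\mathcal K$.*

*Proof.* Only indices $\ell\ge i\vee j$ contribute to the $(i,j)$ entry, and their weights sum to $d_{i\vee j}$. By Cauchy–Schwarz,
$$\Bigl|\sum_\ell\pi_\ell(y_\ell)_{ij}\Bigr|^2\le d_{i\vee j}\sum_\ell\pi_\ell|(y_\ell)_{ij}|^2,$$
with equality when $y_\ell=[y]_\ell$ for all $\ell$. This gives (a) and, since $\pi_r=d_r$, also (b).

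For (c), write $z=Dy$, apply (a) to $y_\ell=M[y]_\ell$, and use (b).

For (d), write $v-d=Dy$. Then $\|y\|<1$ by (b), so $e+y\in\mathcal K$. Hence $v=\sum_\ell\pi_\ell[e+y]_\ell\in\mathcal K$. ∎

At a strictly feasible pair $(x,s)$, put $v=G_sx$. The Newton system [4, (3.2)] for the equation $G_sx=d$ is
$$\Delta x\in L,\qquad\Delta s\in L^\perp,\qquad G_s\Delta x+B_hv=d-v,\quad\text{where }h=(G_s^*)^{-1}\Delta s.\tag{3.3}$$
For $0\le\gamma<1/\sqrt2$, define
$$q(\gamma)=\frac{(1+\sqrt2)\,\gamma^2}{(1-\sqrt2\gamma)^2}.$$

**Theorem 2.** *Let $(x,s)$ be strictly feasible, with $\|G_sx-d\|_d\le\gamma<1/\sqrt2$ and $q(\gamma)<1$. Then (3.3) has a unique solution, the pair $(x_+,s_+)=(x+\Delta x,s+\Delta s)$ is strictly feasible, and*
$$\|G_{s_+}x_+-d\|_d\le q(\gamma).$$

*Proof.* Put $g=v-d$, $u=G_s\Delta x$ and $\sigma=\gamma/(1-\sqrt2\gamma)$. Then $q(\gamma)=(1+\sqrt2)\sigma^2$, so $\sigma<1$. By (2.4), $B_hd=Dh$, and the equation in (3.3) becomes
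$$u+Dh=-g-B_hg.\tag{3.4}$$
Since $\langle u,h\rangle=\langle\Delta x,\Delta s\rangle=0$, the vectors $u$ and $Dh$ are orthogonal in the inner product of $\|\cdot\|_d$. By (2.4) and Lemma 2(b), (c),
$$\|Dh\|_d\le\|g\|_d+\|B_hg\|_d\le\gamma+\sqrt2\gamma\|Dh\|_d.$$
Hence
$$\|h\|\le\|Dh\|_d\le\sigma.$$
For the homogeneous system the term $-g$ is absent from (3.4), and the same estimate gives $h=0$ and then $u=0$. The system is square, so it has a unique solution.

As $\|h\|<1$, we have $s_+=G_s^*(e+h)\in\mathcal K$. The map $G=G_{s_+}G_s^{-1}\in\operatorname{Aut}_0(\mathcal K)$ is triangular and satisfies $G^*e=e+h$. By (J1), $\|G\|=\|Q_{e+h}\|^{1/2}\le1+\sigma$.

From (3.4) we get $G_sx_+=v+u=D(e-h)-B_hg$. Applying $G$ and subtracting $d$ gives
$$G_{s_+}x_+-d=\sum_\ell\pi_\ell\bigl(G[e-h]_\ell-[e]_\ell\bigr)-GB_hg.\tag{3.5}$$
By Lemma 1,
$$\|G[e-h]_\ell-[e]_\ell\|=\|[e+h]_\ell\circ[e-h]_\ell-[e]_\ell\|=\|([h]_\ell)^2\|\le\sigma\|[h]_\ell\|.$$
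So by Lemma 2(a), (b), the sum in (3.5) has $d$-norm at most $\sigma\|Dh\|_d\le\sigma^2$. By Lemma 2(c) and the relation $\sigma=(1+\sqrt2\sigma)\gamma$,
$$\|GB_hg\|_d\le(1+\sigma)\sqrt2\,\sigma\gamma\le\sqrt2\,\sigma^2.$$
The two bounds add up to $q(\gamma)<1$. Lemma 2(d) now gives $G_{s_+}x_+\in\mathcal K$, so $x_+\in\mathcal K$. ∎

## 4. The target map

Theorem 1 assigns a strictly feasible pair to each weight. The next lemma recovers the weight from the pair.

**Lemma 3.** *For each $s\in\mathcal K$, the map $\Phi_s:\mathcal K\to\mathcal K$ is a bijection.*

*Proof.* Let $G=Q_{s^{1/2}}$. For an idempotent $c\neq0$, put $y=s_c^{-1}$ and $c'=Gy$. Since $Q_y=Q_cQ_yQ_c$, we have $Q_ys=Q_ys_c=y$. Therefore
$$(c')^2=Q_{Gy}e=GQ_yG^*e=GQ_ys=c',$$
so $c'$ is an idempotent. The faces $G(\operatorname{cl}\mathcal K_c)$ and $\operatorname{cl}\mathcal K_{c'}$ both contain $c'$ in their relative interiors, so they are equal.

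Now $G$ permutes the faces of $\operatorname{cl}\mathcal K$, and both $G$ and $G^{-1}$ preserve inclusion. By (J3), the map $c\mapsto c'$ therefore permutes the chains $0<c_1<\dots<c_p=e$. Since
$$G\Phi_s\Bigl(\sum_j\pi_jc_j\Bigr)=\sum_j\pi_jc_j',$$
(J4) shows that $G\Phi_s$ is a bijection of $\mathcal K$. Hence so is $\Phi_s$. ∎

Define the *target map* by $\mathcal T(x,s)=\Phi_s^{-1}(x)$.

**Theorem 3** (cf. Theorem 6 of [4])**.** *The map $\mathcal T:\mathcal F_p^\circ\times\mathcal F_d^\circ\to\mathcal K$ is a bijection. It satisfies*
$$\mathcal T(x,s)=A^*G_{As}Ax\tag{4.1}$$
*for every $A\in\operatorname{Aut}(\mathfrak J)$ with $G_{As}Ax\in\mathfrak D$. If $\mathfrak J$ is simple, such an $A$ exists for every pair $(x,s)$.*

*Proof.* The equation $\mathcal T(x,s)=w$ says that $(x,s)$ is a weighted analytic center for $w$, so bijectivity is Theorem 1. Formula (4.1) follows from (3.2). If $\mathfrak J$ is simple, (J5) gives an $A$ with $d=A\mathcal T(x,s)\in\mathfrak D$, and then $G_{As}Ax=d$ by (3.2). ∎

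Chua takes (4.1) as the definition. Theorem 3 thus shows both that his map is well defined and that it is bijective.

### 4.1. The algorithm and its analysis

Call $d^0,\dots,d^N\in\mathfrak D$ a *$\delta$-sequence* if $\|d^k-d^{k-1}\|_{d^{k-1}}\le\delta$ for $1\le k\le N$.

**Algorithm 1** (Algorithm 2 of [4])**.** The input is a strictly feasible pair $(x_0,s_0)$ and a $\delta$-sequence with $d^0=G_{s_0}x_0$. For $k=1,\dots,N$:

1. Solve (3.3) at $(x_{k-1},s_{k-1})$ with $d=d^k$.
2. Set $(x_k,s_k)=(x_{k-1}+\Delta x,\ s_{k-1}+\Delta s)$.

Two comparisons follow directly from the definition of the norm. For $d,d'\in\mathfrak D$ and $z\in\mathfrak J$,
$$|z_{ii}|\le d_i\|z\|_d,\qquad\text{and}\qquad\|z\|_{d'}\le\theta\|z\|_d\ \text{ whenever }d_i\le\theta d_i'\text{ for all }i.\tag{4.2}$$

**Theorem 4** (cf. Theorem 7 of [4])**.** *Let $\beta,\delta\in(0,1)$ be such that $\gamma=(\beta+\delta)/(1-\delta)$ satisfies $\gamma<1/\sqrt2$ and $q(\gamma)\le\beta$. Then all iterates of Algorithm 1 are well defined and strictly feasible, and $\|G_{s_k}x_k-d^k\|_{d^k}\le\beta$ for $0\le k\le N$.*

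*Proof.* The claim holds for $k=0$. Assume it for $k-1$. The first part of (4.2) gives $d_i^k\ge(1-\delta)d_i^{k-1}$. The second part and the triangle inequality then give
$$\|G_{s_{k-1}}x_{k-1}-d^k\|_{d^k}\le\frac{\|G_{s_{k-1}}x_{k-1}-d^k\|_{d^{k-1}}}{1-\delta}\le\frac{\beta+\delta}{1-\delta}=\gamma.$$
Apply Theorem 2. ∎

In place of $q(\gamma)\le\beta$, the hypothesis in [4] is the stronger inequality
$$\frac{(4+2\sqrt2+4\sqrt2\gamma)\gamma^2}{(1-\sqrt2\gamma)^2}+\frac{2\sqrt2\gamma^3}{(1-\sqrt2\gamma)^3}\le\beta.$$
Its left side is at least $2\sqrt2\,q(\gamma)$, so Theorem 4 covers every choice of parameters allowed there.

## 5. Finding analytic centers

It remains to join a given target to a multiple of $e$. We count steps by the length of a curve, a standard device (see [10]), and we work with square roots of the targets, as in [8]. Since $\log(1+\delta)\ge\delta-\delta^2/2$, the next lemma contains the bound of [2] quoted as Theorem 8 in [4].

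**Lemma 4.** *Let $w\in\mathfrak D$, $\mu=\operatorname{tr}(w)/r$, $\lambda=w_r$, $\widehat\mu>0$ and $\delta\in(0,1)$. There is a $\delta$-sequence from $w$ to $\widehat\mu e$ with*
$$N\le\left\lceil\frac{\sqrt r}{\log(1+\delta)}\left(\log\frac{4\mu}\lambda+\Bigl|\log\frac\mu{\widehat\mu}\Bigr|\right)\right\rceil.\tag{5.1}$$

*Proof.* Define the length of a curve in $\mathfrak D$ as $\int\|\dot d\|_d$. If the curve is parametrized by arc length $\tau$, then $|\dot d_i|\le d_i$ by (4.2). For $\tau\ge\tau_0$ this gives $d_i(\tau)\le\exp(\tau-\tau_0)\,d_i(\tau_0)$, and so $\|\dot d(\tau)\|_{d(\tau_0)}\le\exp(\tau-\tau_0)$ by (4.2) again. Integrating,
$$\|d(\tau)-d(\tau_0)\|_{d(\tau_0)}\le\exp(\tau-\tau_0)-1.$$
Points spaced at most $\log(1+\delta)$ apart along the curve therefore form a $\delta$-sequence.

The segment from $\mu e$ to $\widehat\mu e$ has length $\sqrt r\,|\log(\mu/\widehat\mu)|$. So it suffices to join $w$ to $\mu e$ by a curve of length at most $\sqrt r\log(4\mu/\lambda)$. We may assume $\lambda<\mu$, since otherwise $w=\mu e$. Put
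$$z_i=\frac{\sqrt{w_i}-\sqrt\lambda}{\sqrt{\mu-\lambda}}.$$
Then $z_1\ge\dots\ge z_r=0$ and $\sum_i z_i^2\le\sum_i(w_i-\lambda)/(\mu-\lambda)=r$. The curve
$$d_i(t)=\mu(\cos t+z_i\sin t)^2,\qquad0\le t\le t_0=\arccos\sqrt{\lambda/\mu},$$
lies in $\mathfrak D$ and has endpoints $\mu e$ and $w$. Since $d_r(t)=\mu\cos^2t$ and $z_i\ge0$,
$$\|\dot d\|_d^2=\frac4{\cos^2t}\sum_i(z_i\cos t-\sin t)^2\le\frac{4r}{\cos^2t}.$$
Its length is thus at most
$$2\sqrt r\log(\sec t_0+\tan t_0)\le2\sqrt r\log(2\sec t_0)=\sqrt r\log(4\mu/\lambda).\qquad∎$$

Given $(\widehat x,\widehat s)$, we now choose the frame of Section 2.2 to be a spectral frame of $w=\mathcal T(\widehat x,\widehat s)$, ordered so that $w\in\mathfrak D$. Then $G_{\widehat s}\widehat x=w$ by (3.2). In [4] this normalization is made by applying an automorphism to the problem. Choosing the frame has the same effect, and it is possible whether or not $\mathfrak J$ is simple.

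**Theorem 5** (cf. Theorem 9 of [4])**.** *Fix $\beta\in(0,1)$. Let $(\widehat x,\widehat s)$ be any strictly feasible pair, let $\widehat\mu>0$, and put*
$$\mu=\langle\widehat x,\widehat s\rangle/r,\qquad\lambda=\lambda_r(\mathcal T(\widehat x,\widehat s)),\qquad\delta=\min\{\beta,1/20\}.$$
*There is a $\delta$-sequence satisfying (5.1), and hence*
$$N=O\left(\sqrt r\left(\log\frac{4\mu}{\lambda}+\Bigl|\log\frac{\mu}{\widehat\mu}\Bigr|\right)\right),$$
*along which Algorithm 1, run in the frame just chosen, takes $(\widehat x,\widehat s)$ to a strictly feasible pair $(x,s)$ with*
$$\|G_sx-\widehat\mu e\|\le\beta\widehat\mu.\tag{5.2}$$
*Moreover, $\lambda\ge\lambda_r(\widehat x\circ\widehat s)$.*

*Proof.* We have $\operatorname{tr}w=\langle G_{\widehat s}\widehat x,e\rangle=r\mu$, so Lemma 4 supplies the sequence. For $\gamma=2\delta/(1-\delta)\le2/19$,
$$\frac\gamma{1-\sqrt2\gamma}=\frac{2\delta}{1-(1+2\sqrt2)\delta}\le\frac52\,\delta,$$
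so $q(\gamma)\le16\delta^2\le\delta$. Theorem 4 therefore applies with $\delta$ in place of $\beta$. This gives (5.2), because $\|\cdot\|_{\widehat\mu e}=\|\cdot\|/\widehat\mu$.

The last assertion is a known inequality (see [12]), and we include a proof. By Lemma 1 with $c=e$, the element
$$y=\widehat x-\lambda\widehat s^{-1}=G_{\widehat s}^{-1}(w-\lambda e)$$
lies on the boundary of $\mathcal K$. Hence $y\circ c=0$ for some primitive idempotent $c$, and
$$\langle\widehat x\circ\widehat s-\lambda e,c\rangle=\langle y\circ\widehat s,c\rangle=\langle\widehat s,y\circ c\rangle=0.$$
Thus $\widehat x\circ\widehat s-\lambda e\notin\mathcal K$, which means $\lambda_r(\widehat x\circ\widehat s)\le\lambda$. ∎

The conclusion (5.2) holds in every frame. Indeed, by (2.1) and (2.3), the square of its left side is $\langle x,Q_sx\rangle-2\widehat\mu\langle x,s\rangle+r\widehat\mu^2$.

**Remark.** Theorem 9 of [4] has $\lambda_r(\widehat x\circ\widehat s)$ in place of $\lambda$. That form is meaningful only when this eigenvalue is positive, and then it follows from ours.

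The factor $4$ is present in the estimate from which [4] derives that theorem, but is suppressed in its $O$-notation. It has to be understood there as well. For example, take a linear program with $w=(1+\sqrt r,1,\dots,1)$ and $\widehat\mu=\mu$. Then $\sqrt r\log(\mu/\lambda)\le1$, while the first entry of the target must shrink by the factor $\sqrt r$. By (4.2), this takes $\Omega(\log r)$ steps for fixed $\delta$.

**Corollary 1.** *For $0<\varepsilon<1$, Algorithm 1 with suitable targets finds a strictly feasible pair with $\langle x,s\rangle\le\varepsilon\langle\widehat x,\widehat s\rangle$ in $O\bigl(\sqrt r\,(\log(4\mu/\lambda)+\log\varepsilon^{-1})\bigr)$ steps.*

*Proof.* Take $\beta=1/20$ and $\widehat\mu=\varepsilon\mu/2$ in Theorem 5. Then $\langle x,s\rangle=\operatorname{tr}(G_sx)\le(r+\beta\sqrt r)\widehat\mu\le\varepsilon r\mu$. ∎

## 6. Conclusion

Our analysis uses only three properties of the Cholesky scaling $G_s$: it lies in $\operatorname{Aut}_0(\mathcal K)$, its adjoint sends $e$ to $s$, and it preserves the leading blocks. Through Lemma 1, these turn the centering equation into $x=\Phi_s(w)$ and give the norm of the main Newton error on each block exactly. The bijectivity, convergence and complexity theorems of [4] then follow from convexity, the face structure of the cone, the Cauchy–Schwarz inequality and one elementary integral.
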